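# Shallow Univariate ReLU Networks Learn Timoshenko Splines

Claude

*Autonomous unpublished manuscript*

## Abstract

We identify the function selected by gradient descent when both layers of a wide shallow ReLU network are fitted to one-dimensional data in the kernel regime. It minimizes an explicit Timoshenko beam energy, with a bending term and a shear term. For uniform initialization it is piecewise cubic with kinks at the samples. The cubic spline theorem of Williams et al. is the case without shear. We prove that this description holds at finite width, uniformly over the data and the relative scale of the layers, under two conditions that are optimal up to logarithms. The interpolant changes from a cubic to a linear spline when that relative scale passes the sample spacing. For three samples we also solve the dynamics outside the kernel regime, where a positive fraction of the knots collects at a sample.

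## 1 Introduction

An overparameterized network can fit its training set in infinitely many ways, and a basic problem is to say which fit gradient descent chooses. Williams, Trager, Silva, Panozzo, Zorin and Bruna [1] studied this problem for shallow ReLU networks with scalar input. Their main result [1, Theorem 5] concerns infinite width and a frozen first layer. It describes the learned function as the minimizer of a weighted curvature $\int f''^2/\nu$, which is a cubic spline for uniform initialization. They contrast this with an adaptive regime that favors linear splines.

They left two questions open. The first is to find an explicit form of the norm that is minimized when both layers move. The second is to describe how the initialization governs the passage between the two regimes.

The strongest later results treat the two ends separately. Jin and Montúfar [2] take initial output weights that vanish as the width $m$ grows. For a fixed dataset, after a linear adjustment of the labels, they prove convergence to the weighted cubic spline at rate $m^{-1/2}$. Liang and Montúfar [3] remove the adjustment for symmetric initializations with input weights $\pm1$, by computing boundary terms that are absent from [1]. At the other end, Lai, Xu, Chen and Lin [4] show that a sufficiently wide network with standard Gaussian weights interpolates dense equispaced samples almost linearly.

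We obtain one variational principle that contains both ends and the whole range between them. It answers the first question. It also answers the second throughout the kernel regime, whose extent we determine up to logarithms.

### 1.1 Further related work

Spline descriptions with a frozen first layer also appear in [5, 6]. For isotropic initialization, the space of the neural tangent kernel [7] has been described by spherical harmonics [8] and identified with a Sobolev space up to equivalence of norms [9]. Equivalence of norms does not determine the interpolant.

Woodworth et al. [10] solve the transition out of the kernel regime for diagonal linear networks and study it numerically for univariate ReLU networks. The concentration of knots is discussed in [1, 6, 11], and piecewise linear limits are proved for noisy, regularized training in [12].

Our finite-width proof uses the standard scheme of bounding the motion of the weights and counting activation changes [13, 14]. It measures kernel errors in relative terms, as in the leverage-score analysis of random features [15]. Appendix D uses a path-length estimate of the kind in [16]. The beam model is due to Timoshenko [17].

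### 1.2 Main contributions

- We compute the tangent kernel norm, boundary term included, for every initialization with finite second moments and a knot density (Theorem 1). No symmetry or independence is required.
- We show that the nonlinear training dynamics converge to the resulting spline, with constants independent of the data and of the relative scale of the layers (Theorem 3).
- We locate the change from cubic to linear splines at the point where that scale is comparable to the sample spacing (Theorem 4).
- For three samples we find the learned function in closed form, from the kernel regime to the adaptive one (Theorem 5). This shows that the thresholds above are sharp.

## 2 Preliminaries

### 2.1 Problem Setup

The samples are $-1\le x_1<\dots<x_s\le1$, with labels $y_j$. The gaps $I_j=[x_j,x_{j+1}]$ have lengths $\ell_j\ge h$, where $0<h\le1$. We minimize the square loss of

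$$f(x)=\frac{\gamma}{m}\sum_{i=1}^m c_i[a_ix-b_i]_+ . \tag{1}$$

Write $w=(a,-b)$, $z=(w,c)$ and $\tilde x=(x,1)$. The *knot* of a neuron is $b/a$.

A *load* is a finite sum $\beta=\sum_k\beta_k\delta_{u_k}$, acting by $\beta(f)=\sum_k\beta_kf(u_k)$. The function $G_\beta(w)=\sum_k\beta_k[w\cdot\tilde u_k]_+$ is linear on each sector cut out by the lines $w\cdot\tilde u_k=0$. We set

$$D_\beta(w,c)=(cv,\;w\cdot v),$$

where $v$ is any convex combination of the gradients of $G_\beta$ on the closed sectors containing $w$. Note that $w\cdot v=G_\beta(w)$.

The residual is the load $\rho=\sum_j(f(x_j)-y_j)\delta_{x_j}$. After a linear change of time, every Clarke subgradient flow of the loss satisfies

$$\dot z_i=-\gamma^{-1}D_\rho(z_i)\quad\text{a.e.} \tag{2}$$

We call any absolutely continuous solution of (2) a *gradient flow*. *Gradient descent* is the Euler scheme for (2).

Along any absolutely continuous curve, $\dot w\cdot\tilde u=0$ a.e. on the set of times where $w\cdot\tilde u=0$. Hence, for every choice of $v$,

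$$\frac{d}{dt}\beta(f_t)=\frac\gamma m\sum_iD_\beta(z_i)\cdot\dot z_i\quad\text{a.e.} \tag{3}$$

The neurons are initialized i.i.d. The tangent kernel is $K(\beta,\alpha)=\mathbb E[D_\beta\cdot D_\alpha]$, that is,

$$K(x,x')=\mathbb E\big[\tilde x^\top(ww^\top+c^2I)\tilde x'\,\mathbf 1\{w\cdot\tilde x>0,\ w\cdot\tilde x'>0\}\big]. \tag{4}$$

Let $\mathcal H$ be its reproducing kernel Hilbert space on $\mathbb R$, and put $\|\beta\|_K^2=K(\beta,\beta)$. The *kernel interpolant* $S=\sum_j\alpha_jK(\cdot,x_j)$ of given labels is their interpolant of least norm in $\mathcal H$.

### 2.2 Initialization and Normalization

The quantitative results use the following assumption. It covers Gaussian weights and weights uniform on $[-1,1]^2$.

**Assumption A.** The vector $w$ has a density lying between $C_0^{-1}\mathbf 1\{|w|\le C_0^{-1}\}$ and $C_0e^{-|w|^2/C_0}$. The output weight is $c=\sigma g$, where $\sigma\ge0$, $g$ is independent of $w$, $\mathbb Eg^2=1$ and $\mathbb Ee^{g^2/C_0}\le2$.

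Constants $C$ depend only on $C_0$. By homogeneity, any rescaling of the two layers amounts to a change of $(\gamma,\sigma)$. The scaling of [7] is $(\sqrt m,1)$, that of [2] is $(m,m^{-1/2})$, and the kernel of [1, Theorem 5] has $\sigma=0$.

### 2.3 Comparing Interpolants

We measure the difference of two interpolants by

$$\|f\|_{X,\sigma}^2=\sum_{j<s}\frac{\sup_{I_j}|f|^2}{\ell_j(\ell_j+\sigma)^2}. \tag{5}$$

Under Assumption A, $\|f\|_{X,\sigma}\le C\|f\|_{\mathcal H}$ for every $f\in\mathcal H$ that vanishes at the samples (Appendix B.1). Unlike the norm of $\mathcal H$, the quantity (5) is always finite for a finite network.

## 3 Training Dynamics

### 3.1 Kernel Dynamics

In this subsection we assume only that $(a,b,c)$ has finite second moments, that $a\ne0$ a.s., and that the knot has a density. Define

$$\nu^\pm(u)\,du=\mathbb E[a^2;\ \pm a>0,\ b/a\in du],\qquad \omega^\pm(u)\,du=\mathbb E[c^2;\ \pm a>0,\ b/a\in du].$$

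Put $n=(1,-u)$ and $\Sigma^\pm=\nu^\pm nn^\top+\omega^\pm I$. The symbols $\nu,\omega,\Sigma$ denote sums over both signs. We write $\dagger$ for the pseudoinverse. A quadratic form $v^\top\Sigma^\dagger v$ is read as $+\infty$ when $v$ is outside the range of $\Sigma$, and scalar quotients are read in the same way.

For locally absolutely continuous $f$ and $\varphi$, let

$$\mathcal E(f,\varphi)=\int_{\mathbb R}\left[\frac{\big((1+u^2)\varphi'-u(f'-\varphi)\big)^2}{(1+u^2)\nu+\omega}+\frac{(f'-\varphi)^2}{\omega}\right]\frac{du}{1+u^2}+d^\top\Gamma^\dagger d. \tag{6}$$

Here, with $V(u)=(\varphi,\ f-u\varphi)$,

$$d=V(+\infty)+V(-\infty)-\int(\Sigma^+-\Sigma^-)\Sigma^\dagger V',\qquad \Gamma=4\int\Sigma^+\Sigma^\dagger\Sigma^- .$$

The vector $d$ is well defined whenever the integral in (6) is finite. Otherwise we set $\mathcal E=\infty$.

**Theorem 1.** *A function $f$ belongs to $\mathcal H$ if and only if $\mathcal E(f,\varphi)<\infty$ for some $\varphi$, and then*

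$$\|f\|_{\mathcal H}^2=\min_\varphi\mathcal E(f,\varphi).$$

*In particular, the kernel interpolant minimizes (6) subject to $f(x_j)=y_j$.*

A Timoshenko beam has a deflection $f$ and an independent rotation $\varphi$. It pays for the bending $\varphi'$ and for the shear $f'-\varphi$. The energy (6) has this form, with variable coefficients and a lower-order coupling.

If $c=0$, shear is forbidden and (6) becomes $\int f''^2/\nu+d^\top\Gamma^\dagger d$. This is the functional of [1], with the weight computed in [2]. Under the assumptions of [3], the last term gives their two boundary terms.

**Corollary 2.** *Let $S=\sum_j\alpha_jK(\cdot,x_j)$.*

1. *If $\omega^\pm$ are continuous at $x_j$, then $S'$ jumps there by $-(1+x_j^2)\omega(x_j)\alpha_j$.*
2. *If $\nu^\pm$ and $\omega^\pm$ are constant on $I_j$, then $S$ is a polynomial of degree at most three on $I_j$.*
3. *Suppose that $\Sigma^+=\Sigma^-$ and that $\omega$ is locally Lipschitz. With $M(x)=\frac12\sum_j\alpha_j|x-x_j|$, we have, as distributions,*

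$$S''=\big(\nu+\omega+(x\omega)'\big)M-\big((1+x^2)\omega M'\big)'. \tag{7}$$

For $w$ uniform on $[-1,1]^2$ and $c=\sigma g$, we have $\nu=1/8$ and $\omega=\sigma^2/4$ on $[-1,1]$. The interpolant is then piecewise cubic, but for $\sigma>0$ it has a kink wherever $\alpha_j\neq0$. For standard Gaussian $w$, equation (7) reads

$$S''=\frac{2(1+\sigma^2)}{\pi}\frac{M}{(1+x^2)^2}-\frac{\sigma^2}{\pi}\sum_j\alpha_j\delta_{x_j}.$$

### 3.2 Dynamics in the Full Parameters

We now train all the parameters of a finite network with initial function $f_0$. Let $S$ be the kernel interpolant of the labels $y_j-f_0(x_j)$, and let $E=\|S\|_{\mathcal H}$. For $p\in(0,1)$, put $\Lambda=\log(2/h)$, $L=\log(2/(hp))$ and

$$\varepsilon=\Lambda\sqrt{\frac{L}{mh}}+\frac{\Lambda^2E}{\gamma h^{3/2}} . \tag{8}$$

**Theorem 3.** *Under Assumption A, the following holds with probability at least $1-p$, simultaneously for all $y$ and $\gamma$ with $\varepsilon\le1/C$. Every gradient flow, and gradient descent with any step at most $h/(C(1+\sigma)^2)$, converges to an interpolating network $f_\infty$. Moreover,*

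$$\|f_\infty-f_0-S\|_{X,\sigma}\le C\varepsilon E,\qquad \sup_{[-1,1]}|f_\infty-f_0-S|\le C(1+\sigma)\varepsilon E. \tag{9}$$

For fixed data, the error is of order $m^{-1/2}$ in the scalings of both [2] and [7]. For growing data, the theorem requires $mh\gg1$ and $E\ll\gamma h^{3/2}$, up to logarithms.

Neither condition can be weakened by more than logarithmic factors. On a grid of spacing $h$ with $m\le\Lambda/(Ch)$, with probability tending to one there are labels with arbitrarily small $E>0$ for which training never starts (Appendix B.4). Section 4 treats the second condition.

### 3.3 From Cubic to Linear Splines

Fix the labels. Let $S_\sigma$ be their kernel interpolant and $E_\sigma$ its norm, so that $S_0$ is the weighted cubic spline. Let $S_{\rm lin}$ be the piecewise linear interpolant, and let $\ell=\max_j\ell_j$.

**Theorem 4.** *Under Assumption A,*

$$\|S_\sigma-S_0\|_{X,\sigma}\le C(\sigma/h)^2E_\sigma .$$

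*If in addition $\sigma>0$ and the knot densities $\omega^\pm/\sigma^2$ are $C_0$-Lipschitz on $[-1,1]$, then*

$$\|S_\sigma-S_{\rm lin}\|_{X,\sigma}\le C(\ell/\sigma+\ell)E_\sigma .$$

For dense samples with $\ell\asymp h$, the interpolant is therefore a cubic spline when $\sigma\ll h$ and a linear spline when $\sigma\gg h$, up to a vanishing relative error. The change takes place while the invariant $\delta=c^2-a^2-b^2$ of [1] is still close to $-a^2-b^2$. By Theorem 3, it can take place without leaving the kernel regime.

## 4 An Exactly Solvable Example

Let $w$ be uniform on $[-1,1]^2$. Take the samples $-h,0,h$ with labels $\eta\gamma h^3(1,-2,1)$, where $\eta>0$ is fixed. For $|u|\le1$ define

$$\Psi_\theta(u)=\theta\left(\tfrac92u^2-\tfrac32|u|^3-2\right)+(1-\theta)\left(3|u|-2\right).$$

This is a mixture of the natural cubic spline and the linear spline through $(1,-2,1)$. Also define

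$$J_1(\tau)=\frac{\sinh\tau}{3\cosh^2\tau},\qquad J_2(\tau)=\int_0^\tau(1-\operatorname{sech}^3t)\,dt .$$

**Theorem 5.** *Let $h\to0$. The following limits are uniform in $|u|\le1$.*

1. *If $\sigma/h\to\bar\sigma<\infty$, then $S_\sigma(hu)/(\eta\gamma h^3)\to\Psi_\theta(u)$ with $\theta=1/(1+6\bar\sigma^2)$.*
2. *Let $\sigma=0$ and $mh\to\infty$. With probability tending to one, every gradient flow converges to an interpolant. In probability, and uniformly over these flows, $f_\infty(hu)/(\eta\gamma h^3)\to\Psi_\theta(u)$, where*

$$\theta=\frac{J_1(\tau)}{24\eta}\qquad\text{and $\tau$ is the unique solution of}\qquad J_1(\tau)+J_2(\tau)=24\eta .$$

Part 1 shows that for $\sigma\asymp h$ the interpolant is neither cubic nor linear. The threshold in Theorem 4 is therefore sharp.

Part 2 holds for every $\eta>0$. The weight $\theta$ lies in $(0,1)$, tends to $1$ as $\eta\to0$, and tends to $0$ as $\eta\to\infty$. The proof shows that, in the limit, a fraction $1-\operatorname{sech}\tau$ of the knots in $[-h,h]$ ends at the middle sample.

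In this example $E\le C\eta\gamma h^{3/2}$ by (14) below, while $\|f_\infty-S_0\|_{X,0}\ge(1-\theta)E/C$ with probability tending to one. So for no constant $\eta>0$ does the condition $E\le\eta\gamma h^{3/2}$ make the relative error vanish, however wide the network is.

## 5 Concluding Remarks

Training the first layer adds shear to the bending energy of the cubic spline. Two mechanisms then lead to linear splines. One acts inside the kernel regime and is governed by $\sigma/h$. The other transports knots across a gap and is governed by $E/(\gamma h^{3/2})$.

We have described the first mechanism for arbitrary data. We have solved the second only for three samples with $\sigma=0$, and our proof that the second condition in (8) is sharp relies on this case. The adaptive regime for general data and the exact logarithms in (8) are not settled here.

## Appendix A: Spline Kernels

### A.1 Proof of Theorem 1

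We use the following fact [18, Theorem 4.21]. If $K(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$ in a Hilbert space, then $\mathcal H$ consists of the functions $x\mapsto\langle P,\Phi_x\rangle$. The norm of such a function is the least $\|P\|$ among its representations.

Take the space of pairs $P=(P^+,P^-)$ of $\mathbb R^2$-valued functions with

$$\|P\|^2=\sum_\pm\int (P^\pm)^\top(\Sigma^\pm)^\dagger P^\pm<\infty .$$

A neuron with knot $u$ has $w=an$. It is active for $x>u$ if $a>0$, and for $x<u$ if $a<0$. By (4), $\Phi_x=(\Sigma^+\tilde x\mathbf 1_{u<x},\ \Sigma^-\tilde x\mathbf 1_{u>x})$ is therefore a feature map. The element $P$ represents $f(x)=\tilde x\cdot V(x)$, where

$$V(x)=\int_{-\infty}^xP^++\int_x^\infty P^- .$$

These integrals converge by Cauchy–Schwarz, since $\int\operatorname{tr}\Sigma<\infty$.

The identity $f=\tilde x\cdot V$ says exactly that $V=(\varphi,f-x\varphi)$ for some $\varphi$. A given $V$ arises from $P$ if and only if

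$$P^+-P^-=V',\qquad\int(P^++P^-)=V(+\infty)+V(-\infty).$$

We minimize $\|P\|$ under these two constraints. The first is solved by $P^\pm=\pm\Sigma^\pm\Sigma^\dagger V'+W/2$ with $W$ free. The second then becomes $\int W=d$.

Both $\Sigma^\pm$ are diagonal in the orthogonal basis $(n,\tilde u)$. Expanding in each coordinate of this basis, the cross terms cancel and

$$\|P\|^2=\int V'^\top\Sigma^\dagger V'+\int W^\top(4\Sigma^+\Sigma^\dagger\Sigma^-)^\dagger W .$$

Where an eigenvalue of $\Sigma^+$ or $\Sigma^-$ vanishes, finiteness of either side forces the corresponding coordinate of $W$ to vanish. By Cauchy–Schwarz, the minimum of the last integral under $\int W=d$ is $d^\top\Gamma^\dagger d$. When finite, it is attained at $W=4\Sigma^+\Sigma^\dagger\Sigma^-\Gamma^\dagger d$.

Finally, $\Sigma$ has eigenvalue $(1+u^2)\nu+\omega$ on $n$ and eigenvalue $\omega$ on $\tilde u$. Both vectors have squared length $1+u^2$, and

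$$n\cdot V'=(1+u^2)\varphi'-u(f'-\varphi),\qquad\tilde u\cdot V'=f'-\varphi .$$

Thus $\int V'^\top\Sigma^\dagger V'$ is the integral in (6), and its finiteness implies $V'\in L^1$. Minimizing over $\varphi$ finishes the proof. $\square$

### A.2 Proof of Corollary 2

Let $v^+(u)=\sum_{x_j>u}\alpha_j\tilde x_j$ and $v^-(u)=\sum_{x_j<u}\alpha_j\tilde x_j$. The function $S$ is represented by $\sum_j\alpha_j\Phi_{x_j}=(\Sigma^+v^+,\Sigma^-v^-)$. Since $\tilde u\cdot n=0$,

$$S'=\varphi+\sum_\pm\pm\,\omega^\pm\tilde u\cdot v^\pm,\qquad\varphi'=\sum_\pm\pm\big(\nu^\pm n\cdot v^\pm+\omega^\pm v_1^\pm\big),\qquad\|S\|_{\mathcal H}^2=\sum_\pm\int(v^\pm)^\top\Sigma^\pm v^\pm. \tag{10}$$

The vectors $v^\pm$ are constant between samples and jump by $\mp\alpha_j\tilde x_j$ at $x_j$. This gives parts 1 and 2.

For part 3, note that $(v^+-v^-)/2=(M-uM',-M')$. Then (10) becomes

$$S'=\varphi+\omega\big(uM-(1+u^2)M'\big),\qquad \varphi'=(\nu+\omega)M-u\omega M'.$$

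Differentiating the first identity gives (7). $\square$

## Appendix B: Finite-Width Estimates

### B.1 Sector estimates

Enlarge the sample set to a grid $T=\{t_0<\dots<t_N\}\subset[-2,2]$ with $t_0\le-1$, $t_N\ge1$ and gaps in $[h,2h]$. The lines $w\cdot\tilde t_k=0$ cut the plane into two wide sectors and $2N$ narrow sectors

$$\{a(1,-u):\ \pm a\ge0,\ t_{k-1}\le u\le t_k\}.$$

To each sector $A$ we attach a weight $\pi_A$ and a norm on $\mathbb R^2$:

- for a narrow sector, $\pi_A=h$ and $|v|_A^2=(v_1-t_kv_2)^2+(h+\sigma)^2|v|^2$;
- for a wide sector, $\pi_A=1$ and $|v|_A=(1+\sigma)|v|$.

Call a load *admissible* if it is supported on $T$ and at most one further point in each gap of $T$. For such a load, $\nabla G_\beta$ takes at most two values in $A$. Let $\beta_A$ be the larger of their norms $|\cdot|_A$, and set $[\beta]^2=\sum_A\pi_A\beta_A^2$.

In a narrow sector, $w\cdot v=a(v_1-t_kv_2)+a(t_k-u)v_2$. It follows that

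$$|D_\beta(w,c)|\le CR\max_{A\ni w}\beta_A\qquad\text{if }|w|\le2R\text{ and }|c|\le(\sigma+h)R. \tag{11}$$

From now on $R=1+|w|+|g|$, evaluated at initialization. For integers $k\ge1$, $|x|\le2$ and $d>0$,

$$\mathbb E[R^{2k};\,w\in A]\le C^kk!\,\pi_A,\qquad\mathbb E\big[R^{2k};\,|w\cdot\tilde x|\le4dR\big]\le C^kk!\,d. \tag{12}$$

The first bound follows in polar coordinates. For the second we may assume $d\le1/8$. Let $w'$ and $w''$ be the coordinates of $w$ along and across $\tilde x$. The event forces $|w'|\le8d(1+|w''|+|g|)$, and we integrate over $w'$ first.

Next, for admissible $\beta$ and for $\alpha$ supported on $T$,

$$\|\beta\|_K\le C[\beta],\qquad[\alpha]\le C\|\alpha\|_K. \tag{13}$$

The first inequality follows from (11) and (12). For the second, the lower bound on the density gives, in a narrow sector,

$$C\,\mathbb E\big[(w\cdot v)^2+c^2|v|^2;\,w\in A\big]\ge\int_{t_{k-1}}^{t_k}(v_1-uv_2)^2du+h\sigma^2|v|^2\ge h|v|_A^2/C.$$

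Each wide sector contains one of the cones $\pm w_2\ge2|w_1|$, which gives the corresponding bound there.

Across the line of $t_k$, the gradient of $G_\alpha$ jumps by $\pm\alpha_k\tilde t_k$. With (13), and the bound $\|\alpha\|_K\le C(1+\sigma)\sum_k|\alpha_k|$, this yields

$$h(h+\sigma)^2|\alpha|^2/C\le\|\alpha\|_K^2\le C(1+\sigma)^2|\alpha|^2/h. \tag{14}$$

We will also use the following implication. If $f$ is continuous and vanishes at the samples, then

$$|\beta(f)|\le Q[\beta]\ \text{ for all admissible }\beta\quad\Longrightarrow\quad\|f\|_{X,\sigma}\le CQ. \tag{15}$$

To prove it, let $u_j$ maximize $|f|$ on $I_j$. Let $\beta^j$ be $\delta_{u_j}$ minus the load that interpolates linearly at $u_j$ from $x_j$ and $x_{j+1}$. The gradient of $G_{\beta^j}$ vanishes outside the at most $2\ell_j/h$ narrow sectors over $I_j$. In those sectors it is a multiple of $\tilde x_j$ or $\tilde x_{j+1}$ with coefficient in $[-1,1]$. Hence

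$$\Big[\sum_j\mu_j\beta^j\Big]^2\le C\sum_j\mu_j^2\ell_j(\ell_j+\sigma)^2 .$$

Optimizing over $\mu$ proves (15). The claim in Section 2.3 follows from (13) and (15).

### B.2 Stability of the tangent kernel

Let $z_i$ be the initial neurons, and let $\kappa_0=\sqrt{L/(mh)}$.

**Lemma 6.** *Suppose $\kappa_0\le1$. With probability at least $1-p$, the following holds for all $\kappa\in[\kappa_0,1]$. If $z_i'$ and $z_i''$ lie within distance $\kappa hR_i$ of $z_i$ for every $i$, then*

$$\Big|\frac1m\sum_iD_\beta(z_i')\cdot D_\alpha(z_i'')-K(\beta,\alpha)\Big|\le C\kappa[\beta][\alpha]$$

*for all admissible $\beta$, all $\alpha$ supported on $T$, and all choices of subgradients.*

*Proof.* **Concentration.** Let $(Z_i,u_i)$ be i.i.d. with $\mathbb E|Z|^k\le C^kk!\,\pi$ for all $k\ge1$. Put

$$Y=\sup_u\Big|\sum_i\big(Z_i\mathbf 1_{u_i\le u}-\mathbb EZ_i\mathbf 1_{u_i\le u}\big)\Big| .$$

Symmetrize, order the $u_i$, and apply Lévy's maximal inequality to the random signs. For $0<\lambda\le1/C$ this gives

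$$\mathbb Ee^{\lambda Y}\le4(\mathbb E\cosh2\lambda Z)^m\le4e^{Cm\pi\lambda^2}.$$

So $Y/m\le C(\sqrt{\pi t/m}+t/m)$ with probability at least $1-4e^{-t}$.

Apply this with $t=CL$ in each of the $O(1/h)$ sectors, with $u_i$ the knots. Take $Z=R^2\mathbf 1_A$, and also $Z=\big(c^2v\cdot v'+(w\cdot v)(w\cdot v')\big)\mathbf 1_A$ for $v,v'$ in an orthonormal basis of $|\cdot|_A$. With probability at least $1-p/2$, we obtain the claimed inequality for $z'=z''=z$, together with

$$\frac1m\sum_{w_i\in A}R_i^2\le C\pi_A. \tag{16}$$

We also claim that, with probability at least $1-p/2$,

$$\frac1m\sum_iR_i^2\,\mathbf 1\{|w_i\cdot\tilde x|\le3\kappa hR_i\}\le C\kappa h\qquad\text{for all }|x|\le2,\ \kappa\in[\kappa_0,1]. \tag{17}$$

Round $\kappa h$ up to $d=2^l\kappa_0h$, and move $x$ to a net of spacing $d$. The event in (17) is then contained in the second event of (12). Use the concentration bound with $t=C'md=C'2^lL/\kappa_0$. The total failure probability is at most

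$$\sum_{l\ge0}\frac{C}{\kappa_0h}\exp(-C'2^lL/\kappa_0),$$

which is at most $p/2$ for a large constant $C'$.

**Perturbation.** Call neuron $i$ *bad* if the closed disc of radius $\kappa hR_i$ about $w_i$ meets the line of a point of $T\cup\operatorname{supp}\beta$.

If $i$ is not bad and $w_i\in A$, the gradients are constant on its disc. Since $h|v|\le|v|_A$, we get $|D_\beta(z_i')-D_\beta(z_i)|\le\kappa R_i\beta_A$, and likewise for $\alpha$. By (11) and (16), these neurons change the average by at most $C\kappa\sum_A\pi_A\beta_A\alpha_A\le C\kappa[\beta][\alpha]$.

Now suppose the disc of a bad neuron meets $A$. Then it meets one of at most three lines: the two that bound $A$, and the one that $\beta$ may add inside $A$. By (11) and (17),

$$\frac1m\sum_{i\text{ bad}}|D_\beta(z_i')|^2\le C\kappa h\sum_A\beta_A^2\le C\kappa[\beta]^2 .$$

The same bound holds at $z_i$, and for $\alpha$ at $z_i$ and $z_i''$. By Cauchy–Schwarz, the bad neurons contribute at most $C\kappa[\beta][\alpha]$, both before and after the perturbation. $\square$

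### B.3 Proof of Theorem 3

Work on the event of Lemma 6. Set $\kappa=\kappa_0+C_1\Lambda E/(\gamma h^{3/2})$, with $C_1\ge1$ chosen below. Then $\kappa\Lambda\le C_1\varepsilon$, which we may take as small as needed.

Consider the flow up to the first time that some neuron has moved by $\kappa hR_i$. By (3), (13) and Lemma 6,

$$\Big|\frac d{dt}\beta(f_t)+K(\beta,\rho)\Big|\le C\kappa[\beta]\,\|\rho\|_K\qquad\text{for admissible }\beta. \tag{18}$$

Let $\mathbf K$ be the Gram matrix on $T$, and let $\Pi$ be the coordinate projection onto the samples. Define

$$\xi=\mathbf K^{-1/2}(f_t-f_0-S)|_T,\qquad B=\mathbf K^{1/2}\Pi\mathbf K^{1/2}.$$

Then $B\xi=\mathbf K^{1/2}\rho$, so $|B\xi|=\|\rho\|_K$. If $\alpha$ is the coefficient load of $S$, then $\xi(0)=-\mathbf K^{1/2}\alpha$. This vector has length $E$ and lies in the range of $B$. Applying (18) to loads on $T$ gives

$$\dot\xi=-B\xi+\vartheta,\qquad|\vartheta|\le C\kappa|B\xi|. \tag{19}$$

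**Length of the trajectory.** The nonzero eigenvalues of $B$ are those of the Gram matrix on the samples. By (14), they lie in an interval $[\lambda_-,\lambda_+]$ with $\lambda_+/\lambda_-\le Ch^{-4}$. The norm $\|Be^{-tB}\|$ is at most $\min(\lambda_+,1/t)$, and it is at most $\lambda_-e^{-t\lambda_-}$ for $t\ge1/\lambda_-$. Hence

$$\int_0^\infty\|Be^{-tB}\|\,dt\le2+\log(\lambda_+/\lambda_-)\le C\Lambda .$$

Duhamel's formula now gives

$$\int_0^t|B\xi|\le C\Lambda\Big(E+\kappa\int_0^t|B\xi|\Big).$$

Since $\kappa\Lambda$ is small, $\int_0^t\|\rho\|_K\le C\Lambda E$.

By (11) and (13), $|\dot z_i|\le CR_i\|\rho\|_K/(\gamma\sqrt h)$. So neuron $i$ travels a distance of at most $CR_i\Lambda E/(\gamma\sqrt h)$, which is at most $\kappa hR_i/2$ when $C_1$ is large. The stopping time is therefore infinite, and the parameters converge. The residual converges and is integrable, so it tends to zero.

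**The limit.** Since $e^{-tB}\xi(0)\to0$, Duhamel's formula gives $|\xi(\infty)|\le\int_0^\infty|\vartheta|\le C\varepsilon E$. Integrating (19),

$$\Big\|\alpha+\int_0^\infty\rho\,dt\Big\|_K=\Big|\int_0^\infty\vartheta\,dt-\xi(\infty)\Big|\le C\varepsilon E .$$

Now integrate (18) and use $K(\beta,\alpha)=\beta(S)$. For every admissible $\beta$ we obtain

$$|\beta(f_\infty-f_0-S)|\le C\varepsilon E[\beta].$$

The first bound in (9) follows from (15). The second follows from $[\delta_x]\le C(1+\sigma)$.

**Gradient descent.** The step $\lambda$ is at most $1/\lambda_+$ by (14). Join consecutive iterates by segments. Apply Lemma 6 with $z'$ on a segment and $z''$ at its starting point. As long as the segment stays within the allowed distance,

$$\xi_{k+1}=(I-\lambda B)\xi_k+\lambda\vartheta_k,\qquad|\vartheta_k|\le C\kappa|B\xi_k| .$$

For $t\in[k\lambda,(k+1)\lambda]$ we have $\|B(I-\lambda B)^k\|\le e\|Be^{-tB}\|$. Thus $\sum_k\lambda\|B(I-\lambda B)^k\|\le C\Lambda$.

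If the recursion holds for $k<k_0$, the discrete Duhamel formula gives $\sum_{k\le k_0}\lambda|B\xi_k|\le C\Lambda E$. This keeps the next segment within the allowed distance. By induction the recursion holds for all $k$, and the limit is identified as above. $\square$

### B.4 Necessity of the width condition

Take a grid of spacing $h\to0$ in $[-1,1]$. It contains at least $1/(2h)$ disjoint intervals $[x_{j-1},x_{j+1}]$. If $m\le\Lambda/(C'h)$ with $C'$ large, each of them is free of knots with probability at least $(1-Ch)^m\ge\sqrt h$. These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to one.

For that $j$, choose labels whose initial residual is a nonzero multiple of $\delta_{x_{j-1}}-2\delta_{x_j}+\delta_{x_{j+1}}$. Then $G_\rho$ vanishes near every $w_i$. The initialization is a smooth critical point with positive loss, however small the multiple is. $\square$

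## Appendix C: Proof of Theorem 4

**The cubic side.** A subscript $0$ refers to $\sigma=0$. We have $K_\sigma=K_0+\sigma^2K'$, where $K'(\beta,\alpha)=\mathbb E[\nabla G_\beta\cdot\nabla G_\alpha]$. Since $h|v|\le|v|_A$,

$$|K'(\beta,\alpha)|\le Ch^{-2}[\beta]_0[\alpha]_0 .$$

Let $\alpha^\sigma$ be the coefficient load of $S_\sigma$, and put $\alpha'=\alpha^\sigma-\alpha^0$. The two functions interpolate the same labels, so $K_0(\alpha',\alpha')=-\sigma^2K'(\alpha',\alpha^\sigma)$. By (13), $[\alpha']_0\le C(\sigma/h)^2E_\sigma$. For admissible $\beta$ it follows that

$$|\beta(S_\sigma-S_0)|=|K_0(\beta,\alpha')+\sigma^2K'(\beta,\alpha^\sigma)|\le C(\sigma/h)^2E_\sigma[\beta].$$

Now apply (15).

**The linear side.** On $[-1,1]$, the functions $\nu^\pm$ and $\omega^\pm/\sigma^2$ lie between $1/C$ and $C$. Inside each gap, (10) therefore gives

$$|S_\sigma''|^2\le C\sum_\pm\big((n\cdot v^\pm)^2+\sigma^4|v^\pm|^2\big)\le C(1+\sigma^2)\sum_\pm(v^\pm)^\top\Sigma^\pm v^\pm .$$

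Integrating over the open gaps, $\sum_j\int_{I_j}|S_\sigma''|^2\le C(1+\sigma^2)E_\sigma^2$. Also $\sup_{I_j}|S_\sigma-S_{\rm lin}|^2\le\ell_j^3\int_{I_j}|S_\sigma''|^2$. Substituting in (5) proves the second bound. $\square$

## Appendix D: Proof of Theorem 5

The function $\Psi_\theta$ is determined by $\Psi_\theta(\pm1)=1$ and

$$\Psi_\theta''=9\theta(1-|u|)+6(1-\theta)\delta_0. \tag{20}$$

### D.1 Part 1

By linearity, take the labels to be $h^3(1,-2,1)$. Then $E_\sigma=O(h^{3/2})$ by (14). The vector $\sum_j\alpha_j\tilde x_j$ is the gradient of $G_\alpha$ on a wide sector, so it is $O(h^{3/2})$ by (13). Hence $M(\pm h)=O(h^{3/2})$.

Put $\bar M(u)=M(hu)/h$ and $\mu=\bar M(0)$. Then $\bar M=\mu(1-|u|)+O(\sqrt h)$ in Lipschitz norm on $[-1,1]$. By (7), the function $\bar S(u)=S_\sigma(hu)/h^3$ satisfies

$$\bar S''=\Big(\frac18+\frac{\sigma^2}2\Big)\bar M-\Big(\frac{\sigma^2(1+h^2u^2)}{4h^2}\bar M'\Big)' .$$

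Testing against $1-|u|$ gives $6=\mu\big(1/12+\bar\sigma^2/2+o(1)\big)+o(1)$, so $\mu\to72\theta$. The right side therefore tends to (20). Integrating twice gives uniform convergence. $\square$

### D.2 Part 2

Dividing the network and the labels by $\gamma$, we may take $\gamma=1$. Let $\Delta=\delta_{-h}-2\delta_0+\delta_h$, so that $G_\Delta(w)=[|a|h-|b|]_+$. Decompose

$$\rho=-r\Delta+\tilde\rho,\qquad\tilde\rho\perp\Delta,\qquad v_*=\sum_j\rho_j\tilde x_j .$$

Initially $r=\eta h^3$ and $\tilde\rho=0$. We always have $|\tilde\rho|\le C|v_*|/h$.

We also have $|G_{\tilde\rho}(w)|\le C|w||v_*|$. Indeed, $G_{\tilde\rho}(w)$ equals $0$ or $w\cdot v_*$ unless the knot lies in $[-h,h]$, and in that case every $|w\cdot\tilde x_j|$ is at most $2h|w|$.

Define

$$\tau(t)=\int_0^t|r|,\qquad\zeta(t)=\int_0^t\big([-r]_++|v_*|/h\big).$$

Let $t_*$ be the first time at which $\tau=\tau_1$ or $\zeta=h^{1/4}$. The constant $\tau_1$ is chosen in Step 2. Constants in $O(\cdot)$ may depend on $\tau_1$ and $\eta$.

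**Step 1: individual neurons.** For each neuron put $\bar c=c/h$ and $q=[|a|-|b|/h]_+$. Up to time $t_*$ we have $\int|\rho|=O(1)$, so Grönwall's inequality gives $|z|=O(1)$.

From $\dot c=rhq-G_{\tilde\rho}(w)$ we get $\bar c=O(1)$. Since $|\dot a|\le Ch|c||\rho|$ and $|\dot b|\le C|c||\rho|$, the weight $a$ changes by $O(h^2)$ and $b$ changes by $O(h)$. Moreover, almost everywhere,

$$\dot{\bar c}=q\dot\tau+O(\dot\zeta),\qquad\dot q=\bar c\,\mathbf 1\{0<q<|a|\}\,\dot\tau+O(\dot\zeta+h^2\dot\tau). \tag{21}$$

For the second identity we used that $\dot q=0$ a.e. on $\{q=0\}$ and that $\dot b=0$ a.e. on $\{b=0\}$.

For $q_0\in[0,1]$ let

$$\psi(\tau,q_0)=\min(q_0\cosh\tau,1),\qquad\chi(\tau,q_0)=\int_0^\tau\psi(t,q_0)\,dt .$$

We claim that, uniformly over neurons, flows and $t\le t_*$,

$$(\bar c,q)(t)=|a(0)|\,(\chi,\psi)\big(\tau(t),\,q(0)/|a(0)|\big)+o(1). \tag{22}$$

Parametrize the curves by $\tau+\zeta$. By (21) they are uniformly Lipschitz, so every sequence with $h\to0$ has a uniformly convergent subsequence. In the limit, the parameter is $\tau$ and $|a|$ is constant. The limit satisfies $\bar c(0)=0$, $\bar c'=q$ and $0\le q\le|a|$, so $\bar c\ge0$. It also satisfies $0\le q'\le\bar c$, with $q'=\bar c$ wherever $0<q<|a|$.

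If $q(0)=0$, Grönwall's inequality gives $q=\bar c=0$. Otherwise $q=q(0)\cosh\tau$ until $q$ reaches $|a|$, where it remains. The limit is thus unique, which proves (22).

**Step 2: convergence.** With probability tending to one, the initialization has the following properties.

- The neurons with $b\le-1/2$ satisfy $\frac1m\sum ww^\top\succeq I/C$.
- At least $mh/C$ neurons have $|a|\ge1/2$ and $|b|\le|a|h/2$.
- Only $O(mh)$ neurons have $|b|=O(h)$. By Step 1, these include all neurons that can satisfy $|b|\le|a|h$ before time $t_*$.

The first group stays active at all three samples, so $G_\rho(w)=G_{\tilde\rho}(w)=w\cdot v_*$ on it. By (22), the second group keeps $q\ge1/5$, so $G_\rho(w)^2\ge r^2h^2/50-C|v_*|^2$ on it. For small $h$ we conclude that

$$\mathcal D:=\frac1m\sum_i|\dot z_i|^2\ge\frac{h^3|\rho|^2+|v_*|^2}{C_2},$$

where $C_2$ does not depend on $\tau_1$.

By (3), $\frac d{dt}|\rho|^2=-2\mathcal D$. While $\rho\ne0$, it follows that $-C_2\frac d{dt}|\rho|$ is at least $h^3|\rho|$ and at least $h^{3/2}|v_*|$. Therefore

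$$\int_t^{t_*}|\rho|\le\frac{C_2|\rho(t)|}{h^3},\qquad\int_0^{t_*}|v_*|\le\frac{C_2|\rho(0)|}{h^{3/2}}=O(h^{3/2}). \tag{23}$$

In particular $\tau\le C_2\eta$, and we choose $\tau_1=2C_2\eta$.

It remains to control $[-r]_+$. Use the same convex weights in $D_\rho$, $D_{\tilde\rho}$ and $D_\Delta$. Then (3) gives

$$\frac d{dt}|\tilde\rho|^2=-\frac2m\sum_iD_{\tilde\rho}\cdot(D_{\tilde\rho}-rD_\Delta)\le-\frac1m\sum_i|D_{\tilde\rho}|^2+\frac{r^2}m\sum_i|D_\Delta|^2\le-\frac{h^2|\tilde\rho|^2}C+O(h^9).$$

The last step uses the first group of neurons and the bound $|r|\le\eta h^3$. It also uses that $D_\Delta$ is $O(h)$ on $O(mh)$ neurons and zero on the others.

Hence $|\tilde\rho|=O(h^{7/2})$. If $r$ ever vanishes, (23) applied at its first zero gives $\int[-r]_+=O(\sqrt h)$. So $\zeta=O(\sqrt h)$ in all cases, and $t_*=\infty$ for small $h$. By (23), the parameters converge and $\rho\to0$.

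**Step 3: the limit function.** Write $\tau=\tau(\infty)$. Let $\mathcal G(u,k)$ be the Dirichlet Green function of $-d^2/du^2$ on $[-1,1]$, extended by zero to $|k|>1$. Since $f_\infty(\pm h)=\eta h^3$,

$$h^{-3}f_\infty(hu)-\eta=-\frac1{mh}\sum_i\bar c_i|a_i|\,\mathcal G\Big(u,\frac{b_i}{a_ih}\Big).$$

Only $O(mh)$ terms are nonzero. A neuron with initial knot $hk$ has $q_0=[1-|k|]_+$. If $|a|$ is bounded away from zero, its knot can change sign only when $q=|a|$, and then $\psi=1-o(1)$ from that time on. Terms with small $|a|$ are uniformly small. By (22) and the law of large numbers, with $\nu=1/8$,

$$h^{-3}f_\infty(hu)-\eta=-\frac18\int_{-1}^1\chi(\tau,1-|k|)\;\mathcal G\Big(u,\ \operatorname{sgn}(k)\big(1-\psi(\tau,1-|k|)\big)\Big)\,dk+o(1).$$

The error is uniform in $(u,\tau)$, because the variances are $O(1/(mh))$ and the summands are uniformly Lipschitz in these variables.

We compute the second derivative in $u$ of the main term. Neurons with $q_0<\operatorname{sech}\tau$ have $\chi\,dq_0=3J_1(\tau)\,\psi\,d\psi$. The others have $\psi=1$, so their knots are at the middle sample. On each side their total weight is $\int_{\operatorname{sech}\tau}^1\chi\,dq_0$. This weight vanishes at $\tau=0$ and has derivative

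$$1-\operatorname{sech}\tau+\tanh^2\tau\operatorname{sech}\tau=1-\operatorname{sech}^3\tau,$$

so it equals $J_2(\tau)$. The second derivative is therefore

$$\tfrac38J_1(\tau)(1-|u|)+\tfrac14J_2(\tau)\,\delta_0 .$$

Interpolation at $u=0$ forces $J_1(\tau)+J_2(\tau)=24\eta+o(1)$. Since

$$(J_1+J_2)'=1-\tfrac13(\operatorname{sech}\tau+\operatorname{sech}^3\tau)\ge\tfrac13,$$

the value $\tau$ converges to the unique root of $J_1+J_2=24\eta$. Comparison with (20) completes the proof. $\square$
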